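# Tight bounds for universally maximum flow over all time windows

Claude

*Autonomous unpublished manuscript*

## Abstract

A *universally maximum flow* delivers as much as possible in every time window $(0,\tau]$ at once. Ogier showed that such a flow exists when transit times are zero and arc and storage capacities are piecewise constant, and Fleischer showed how to compute it quickly. We ask how much of this guarantee survives when windows may also start late. One fixed schedule should carry, entirely within each window $(\sigma,\tau]$, at least a $1/\rho$ fraction of what could be sent in that window alone. For networks with zero transit times, $n$ nodes, and arc and storage capacities with $k\ge 3$ constant pieces, we prove that the best factor in the worst case is
$$\rho=\Theta\big(\min\{\log(nk),\ n^2\log n\}\big).$$
Three pieces already force a logarithmic loss. Further pieces make the loss grow, but only up to a limit set by the number of nodes.

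## 1 Introduction

Dynamic network flows go back to Ford and Fulkerson [8], who determined how much flow can reach a sink by a given deadline. Gale [10] found that the deadline need not be known, since a single *universally maximum flow* is optimal for all deadlines. For constant capacities, Minieka [13] showed that earliest arrivals can be combined with latest departures. With several sinks of bounded demand a universal solution may not exist, but Groß, Kappmeier, Schmidt, and Schmidt [12] showed that half the optimal value can be delivered by every deadline.

Ogier [14] studied networks with zero transit times in which arc capacities and node storage capacities are piecewise constant. He proved that a universally maximum flow exists and can be found in polynomial time. Fleischer [7] reduced the work to that of one preflow-push computation in the time-expanded network, by extending the parametric algorithm of Gallo, Grigoriadis, and Tarjan [11]. Recent work on changing capacities allows nonzero transit times and treats a single time horizon [4, 5].

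The guarantee of Ogier and Fleischer covers the windows $(0,\tau]$. It says nothing about a shipment that becomes available at a later time $\sigma$, because the scheduled deliveries may all consist of flow that left the source earlier. In this paper we consider reserving routes through space and time before either the release time or the deadline is known. A shipment may use the reserved routes that lie inside its window. The reservation has *factor* $\rho$ if, in every window, these routes carry at least a $1/\rho$ fraction of the maximum flow for that window.

We are not aware of earlier work on this question. If capacities have $k$ pieces and shipments are released only at the start of a piece, then averaging $k$ universally maximum flows gives factor $k$.

Our main contribution is to determine the best factor up to a constant. In the model of Ogier and Fleischer, with $n$ nodes, $k\ge3$ pieces, and arbitrary windows, its worst-case value is $\Theta(\min\{\log(nk),n^2\log n\})$. Section 2 constructs the examples. Section 3 shows that there are no worse ones. It also shows that nothing is lost on a finite sequence of windows whose release times and deadlines both move forward.

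Several ingredients have known sources. Our basic example uses nested dyadic paths on a line, as in lower bounds for on-line routing [3]. The step specific to our problem is a product that reuses storage nodes, and so fits $\Theta(n^2\log n)$ scales into $n$ nodes. The bound that is independent of $k$ removes short paths to reduce width, an idea used for undirected graphs by Abraham, Filtser, Gupta, and Neiman [1]. For directed graphs of bounded width, the related flow-cut bounds treat one distance scale or uniform demands [15], or lose a logarithm of the size of the graph [2]. We need all scales at once, with no dependence on the number of layers.

### 1.1 The model

A network $\mathcal N$ has $n\ge2$ nodes, including a source $s$ with no entering arcs and a sink $d$ with no leaving arcs. There are no loops or parallel arcs, and all transit times are zero. The horizon $(0,T]$ is divided into at most $k$ half-open intervals, called *phases*. The arc capacities $u_e(t)$ and node capacities $u_v(t)$ are finite, nonnegative, and constant on each phase. A *storage node* is a node other than $s,d$ whose capacity is positive at some time. Logarithms are to base 2.

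A *flow* $x$ consists of measurable rates $0\le x_e(t)\le u_e(t)$ such that, at each node $v\ne s,d$ and each time $t$, the net amount received so far lies in $[0,u_v(t)]$. Let $\mathrm{val}_\tau(x)$ be the amount that reaches $d$ by time $\tau$. Let $f(\sigma,\tau)$ be the maximum of $\mathrm{val}_\tau(x)$ over flows that vanish on $(0,\sigma]$.

Arc rates alone do not say which part of a flow left the source after time $\sigma$, so we record this explicitly. A *timetable* is a family of flows $x^\sigma$, $0\le\sigma\le T$, such that $x^\sigma$ vanishes on $(0,\sigma]$ and $x^\sigma-x^{\sigma'}$ is a flow whenever $\sigma<\sigma'$. Here $x^0$ is the whole reservation, and $x^\sigma$ is the part available to a shipment released at $\sigma$. The timetable has *factor* $\rho\ge1$ if
$$\mathrm{val}_\tau(x^\sigma)\ge f(\sigma,\tau)/\rho\qquad\text{for all }0\le\sigma<\tau\le T.$$
Let $\rho(\mathcal N)$ be the infimum of the achievable factors. Let $\rho(n,k)$ be the supremum of $\rho(\mathcal N)$ over networks with at most $n$ nodes and $k$ phases.

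A *layered network* has $K$ copies of a node set, called layers. Its arcs are *internal arcs*, which lie within a layer, and *holdover arcs*, which join a nonterminal node to its copy in the next layer. The terminals of layer $a$ are $s_a$ and $d_a$. No arc enters $s_a$ or leaves $d_a$.

A *window* is an interval $[a,b]$ of layers. A *route* is a path from some $s_a$ to some $d_b$, and its *span* is $[a,b]$. The route is *inside* every window that contains its span. A *routing* $y$ assigns nonnegative weights to routes within the arc capacities. We write $y(I)$ for the weight of the routes inside $I$, and $f(I)$ for the maximum of $y(I)$ over all routings. A routing has factor $\rho$ if $y(I)\ge f(I)/\rho$ for every $I$.

A *grid* $\Theta$ is a set $0=\theta_0<\dots<\theta_K=T$ that contains the ends of all phases. It defines a layered *time-expanded network* $G_\Theta$. In layer $a$, arc $e$ has capacity $(\theta_a-\theta_{a-1})u_e(\theta_a)$. Each storage node $v$ has a holdover arc of capacity $\min\{u_v(\theta_a),u_v(\theta_{a+1})\}$ from layer $a$ to layer $a+1$.

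A routing gives a flow by using constant rates within each layer. Conversely, a flow gives a routing with the same deliveries in each layer: integrate it over the layers, decompose the result, and discard cycles and paths that do not reach a sink. Hence $f([a,b])=f(\theta_{a-1},\theta_b)$, as in [7, 14].

**Lemma 1.1** *The network $\mathcal N$ has a timetable with factor $\rho$ if and only if $G_\Theta$ has a routing with factor $\rho$ for every grid $\Theta$.*

**Proof:** Given a timetable, convert each flow $x^{\theta_{a-1}}-x^{\theta_a}$ into routes. These start in layer $a$ or later. The flows sum to $x^0$, so all these routes together form a routing $y$, and $y([a,b])\ge\mathrm{val}_{\theta_b}(x^{\theta_{a-1}})$.

For the converse, take increasing grids $\Theta_i$ with dense union $\Theta_\infty$, and a routing with factor $\rho$ for each. For $\sigma\in\Theta_i$, let $x_i^\sigma$ be the flow given by the routes that start after $\sigma$. Along a diagonal subsequence, $x_i^\sigma$ converges weakly in $L^2$ to some $x^\sigma$ for every $\sigma\in\Theta_\infty$. Weak limits preserve the timetable conditions, and the factor inequalities for $\sigma,\tau\in\Theta_\infty$. For any other $\sigma$, let $x^\sigma$ be the monotone limit of $x^{\sigma'}$ as $\sigma'\in\Theta_\infty$ decreases to $\sigma$. This again preserves the timetable conditions. Since rates are bounded, $f$ is continuous, and the factor inequalities extend to all windows. ■

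For a given grid, a routing with the best factor can be found by a linear program with one commodity per layer. Our concern is how large that factor can be.

## 2 A Lower Bound

We first give a certificate for lower bounds and a simple example. We then amplify the example twice with the same product construction.

### 2.1 Gadgets

A *gadget* is a layered network, with arc lengths $\ell_e\ge0$ and window weights $w(I)\ge0$, that has the following properties.

1. Every holdover arc present has infinite capacity and length 0. Each nonterminal node is designated *shared* or *private*, and a shared node has all its holdover arcs.
2. Some $N\ge1$ internal arcs are designated *tolls*. A toll has capacity 1 and length 1, joins two nonterminal nodes, and is the only internal arc in its layer.
3. The length $\ell(P)$ of each route $P$ is at least the total weight of the windows that contain its span.

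The gadget has *gain* $L$ if $\sum_I w(I)f(I)\ge LN$. It has *overhead* $\varepsilon$ if the sum of $u_e\ell_e$ over the internal arcs other than tolls is at most $\varepsilon N$. It has *size* $S$ if the number of layers, the total window weight, and the total capacity of the internal arcs are each at most $S$. In particular, $N\le S$.

If $y$ is a routing with factor $\rho$, then
$$LN/\rho\le\sum_I w(I)y(I)\le\sum_P y_P\,\ell(P)\le(1+\varepsilon)N.$$
Therefore
$$\rho\ge L/(1+\varepsilon).\tag{1}$$

A gadget with $K$ layers can be realized by a network with $2K-1$ phases of unit length. First replace each infinite capacity by the total capacity of the internal arcs. Use one phase for each layer, with that much storage at every node. Between two such phases, insert one in which all arcs are closed and the node capacities are the required holdover capacities, zero where there is no holdover arc. By Lemma 1.1, the bound (1) holds for timetables in this network.

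**Lemma 2.1** *Let $m=2^g$ with $g\ge1$. There is a gadget with gain $1+g/2$, overhead $0$, size $6m$, $2m$ shared nodes, and no private nodes.*

**Proof:** Take a path $\alpha_1,\beta_1,\alpha_2,\beta_2,\dots,\alpha_m,\beta_m$ with unit capacities. Put its arcs, in order, in $2m-1$ consecutive layers. The tolls are the arcs $(\alpha_j,\beta_j)$. For $0\le i\le g$, divide the tolls into $2^i$ *runs of order $i$*, each consisting of $m/2^i$ consecutive tolls.

Before the path, add loading layers numbered $g,\dots,0$. After it, add unloading layers numbered $0,\dots,g$. Loading layer $i$ has a unit-capacity arc from the source to the first node of each run of order $i$. Unloading layer $i$ has a unit-capacity arc from the last node of each such run to the sink. Only tolls have positive length.

Let $I_i$ extend from loading layer $i$ to unloading layer $i$. Give it weight $w_i=m/2^{i+1}$ for $i<g$, and let $w_g=1$. All other windows have weight 0. A route inside $I_i$ enters the path at the start of a run of order $i$ and leaves at the end of one. It therefore contains at least $m/2^i=w_i+\dots+w_g$ tolls, which proves property 3.

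The runs of order $i$ are disjoint, so $f(I_i)\ge2^i$. Thus $\sum_i w_if(I_i)\ge(1+g/2)m$. There are $2m+2g+1$ layers, the total weight is $m$, and the total internal capacity is $3(2m-1)$. ■

The same path gives a logarithmic bound with only three phases.

**Lemma 2.2** *For $m=2^g$ with $g\ge1$, we have $\rho(2m+2,3)\ge(2+g)/4$.*

**Proof:** Give all nodes of the path ample storage. Open the path arcs, with capacity 1, during $(1,2]$ only. The *order* of an arc $(s,\alpha_j)$ is the least order of a run that starts at $\alpha_j$. The order of $(\beta_j,d)$ is the least order of a run that ends at $\beta_j$. Open the source arcs during $(0,1]$ and the sink arcs during $(2,3]$, giving an arc of order $i$ capacity $(2m)^{g-i}$.

Let $J_i=(1-(2m)^{i-g},\,2+(2m)^{i-g}]$. Take a routing with factor $\rho$ on a grid that contains the ends of all $J_i$. During $J_i$, an arc of order $i'$ can carry $(2m)^{i-i'}$ units. Hence $f(J_i)\ge2^i$, while the arcs of order greater than $i$ together carry at most one unit during $J_i$.

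The routes inside $J_i$ that avoid those arcs thus have weight at least $2^i/\rho-1$. Each of them contains at least $w_i+\dots+w_g$ tolls. Counting the load on the $m$ tolls gives
$$m\ge\sum_{i=0}^g w_i(2^i/\rho-1)=(1+g/2)m/\rho-m.\qquad■$$

### 2.2 Stacking gadgets

The next lemma makes $h$ levels of copies of a gadget compete for the same tolls. Its useful feature is that the number of shared nodes grows by only $2h$.

**Lemma 2.3** *Let $\Gamma$ be a gadget with gain $L$, overhead $\varepsilon$, size $S$, $n_1$ shared nodes, and $n_2$ private nodes. For all integers $h\ge1$ and $R\ge6$, there is a gadget with gain $hL$, overhead $h(\varepsilon+4S^2/R)$, size $(SR)^h$, $n_1+2h$ shared nodes, and $hn_2+2$ private nodes.*

**Proof:** Let $\Gamma$ have $N$ tolls. For $1\le j\le h$, put
$$\lambda_j=R^{h-j},\qquad c_j=(NR)^{j-1},\qquad \xi_j=S\sum_{i=j+1}^h\lambda_i\le 2S\lambda_j/R.$$

**Step 1: The copies.** Start with one copy of $\Gamma$, at *level* $h$. For $j=h,\dots,2$, replace each toll layer of each level-$j$ copy by the layers of a copy at level $j-1$. Replace each toll layer of each level-1 copy by a *track*, described in Step 2. The replaced toll arcs disappear. A level-$j$ copy lies beneath one replaced toll $(v_i,v_i')$ of each level $i>j$, and a track lies beneath one of every level.

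Reserve $n_2$ private nodes for each level, to be used by all copies at that level. For the shared nodes of a copy, choose any $n_1$ of the $n_1+2h$ shared nodes that are not ends of the tolls above it. It follows that the ends of the tolls above any copy or track are all distinct.

Shared nodes have all holdover arcs. A private node of level $j$ has holdover arcs only within level-$j$ copies. There it has those prescribed by $\Gamma$, and also all those between layers that replace the same toll layer.

In a level-$j$ copy, give each remaining internal arc $e$ capacity $c_ju_e$ and length $\lambda_j\ell_e+\xi_j$. Each window $I$ of $\Gamma$ has an *image* in the copy, formed by the layers that come from $I$. Give this image weight $\lambda_jw(I)$. If images coincide, their weights add.

**Step 2: The tracks.** All tracks use two further private nodes $z,z'$. A track has *junction* layers $0,\dots,\lambda_1$. Between each two consecutive junctions is a layer containing a new toll $(z,z')$. Node $z$ has a holdover arc into each of these toll layers, and $z'$ has one out of each. They have no other holdover arcs. Each junction except the first and last contains an arc $(z',z)$ of capacity 1 and length 0.

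For each level $j$ and each multiple $i$ of $\lambda_j$ with $0\le i<\lambda_1$, add a *ramp* $(v_j,z)$ in junction $i$ and a ramp $(z',v_j')$ in junction $i+\lambda_j$. Both have capacity 1 and length $\xi_j$. Together with the part of the track between them, they form a *segment* of level $j$, which contains $\lambda_j$ new tolls. We call these ramps, and the remaining internal arcs of the level-$j$ copies, the *level-$j$ arcs*.

There are $N^{h-j}$ copies at level $j$. Beneath each replaced toll of level $j$ are $N^{j-1}$ tracks, and hence $c_j$ arc-disjoint segments of level $j$. The number of new tolls is
$$N'=N^hR^{h-1}=N^{h-j}c_j\lambda_jN\qquad\text{for every }j.\tag{2}$$
Properties 1 and 2 hold by construction.

**Step 3: Property 3.** Let $P$ be a route. Let $j$ be the lowest level at which $P$ lies within the layers of one copy. Only one copy at each level $i\ge j$ contributes windows containing the span of $P$, and it contributes weight at most $\lambda_iS$. If $P$ uses an arc of level less than $j$, then that arc has length at least $\xi_{j-1}=S\sum_{i\ge j}\lambda_i$, and we are done.

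Next, $P$ cannot use an arc of level $i>j$. Within the layers of its copy, the only such arcs are ramps leaving $v_i$ or entering $v_i'$. In these layers no internal arc enters $v_i$ and none leaves $v_i'$. So a route that starts and ends in these layers visits neither node.

We may therefore assume that $P$ uses only level-$j$ arcs, holdover arcs, and arcs between $z$ and $z'$. Each visit to a track enters from $v_j$, passes at least $\lambda_j$ new tolls, and leaves to $v_j'$. Replace each visit by the toll $(v_j,v_j')$, and contract the replaced layers. This turns $P$ into a source-sink walk $\bar P$ in $\Gamma$.

The route $P$ is inside the image of $I$ exactly when $\bar P$ is inside $I$. By property 3 for $\Gamma$, the windows containing the span of $P$ have total weight at most $\lambda_j\ell(\bar P)+\xi_j$. The length of $P$ is at least this much, since its first arc is a level-$j$ arc and supplies the term $\xi_j$.

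**Step 4: Gain, overhead, and size.** Any routing of $\Gamma$, multiplied by $c_j$, can be carried out in a level-$j$ copy. Divide the flow on each replaced toll equally among the $c_j$ segments beneath it. This flow waits at $v_j$ before its segment and at $v_j'$ afterwards. All other flow waits at its node through the replaced layers. Thus the image of $I$ has maximum flow at least $c_jf(I)$. By (2), each level contributes at least $LN'$ to the weighted sum of maximum flows, so the gain is $hL$.

The level-$j$ arcs that belong to one copy, including ramps, have total capacity at most $c_j(S-N+2N)\le2Sc_j$. Hence the sum of capacity times length over all level-$j$ arcs is at most
$$N^{h-j}c_j(\lambda_j\varepsilon N+2S\xi_j)\le(\varepsilon+4S^2/R)N'.$$
Summing over $j$ gives the overhead.

There are at most $S^h(2\lambda_1+1)$ layers. The total window weight is at most $S^h\sum_j\lambda_j$. The total internal capacity is at most $2N'+2S^h\sum_jR^{j-1}$. Each of these is at most $6S^hR^{h-1}\le(SR)^h$. ■

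**Theorem 2.4** *For $n\ge2$ and $k\ge3$, we have $\rho(n,k)=\Omega(\min\{\log(nk),n^2\log n\})$.*

**Proof:** Let $m=2^g\ge2$ and $1\le h\le m$. Apply Lemma 2.3 to the gadget of Lemma 2.1, with $R=8h^2(6m)^2$. The result has gain $h(1+g/2)$, overhead $1/(2h)$, $2m+2h$ shared nodes, and two private nodes. Since $(1728h^2m^3)^h\le m^{16h}$, it has size $S_1=m^{16h}$.

Apply Lemma 2.3 again, with the same $h$ and with $R=8hS_1^2$. We obtain gain $h^2(1+g/2)$, overhead 1, and size $(8hS_1^3)^h\le m^{52h^2}$. Including the terminals, there are $2m+6h+4\le10m$ nodes. By (1),
$$\rho\big(10m,\ m^{53h^2}\big)\ge h^2g/4.\tag{3}$$

For $n<20$, the theorem follows from $\rho\ge1$. Otherwise let $m$ be the largest power of two that is at most $n/10$. Lemma 2.2 gives $\rho(n,k)=\Omega(\log n)$, which suffices if $\log k<53g$. If $\log k\ge53g$, take
$$h=\min\Big\{m,\ \big\lfloor\sqrt{\log k/(53g)}\big\rfloor\Big\}.$$
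Then (3) gives $\rho(n,k)=\Omega(\min\{n^2\log n,\log k\})$. The two bounds together prove the theorem. ■

## 3 A Matching Upper Bound

We first identify families of windows that can be served without loss. Both upper bounds are derived from this fact.

### 3.1 Monotone sequences of windows

A sequence of windows $I_i=[a_i,b_i]$, $1\le i\le p$, is *monotone* if $a_1\le\dots\le a_p$ and $b_1\le\dots\le b_p$. Along such a sequence, sources are removed and sinks are added. This is the kind of monotonicity that gives nested minimum cuts in [7, 11]. Here we need one set of routes that is optimal throughout the sequence.

We use the feasibility theorem of Gale [9]. It says that supplies summing to zero, with demands counted as negative supplies, can be shipped if and only if the supply of every node set is at most the capacity leaving it.

**Lemma 3.1** *For every monotone sequence of windows in a layered network, there is a routing $y$ with $y(I_i)=f(I_i)$ for all $i$.*

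**Proof:** Add nodes $z_0,\dots,z_p$. For $1\le i\le p$, add arcs of infinite capacity from $z_{i-1}$ to $z_i$, from $z_i$ to each $s_a$ with $a\ge a_i$, and from each $d_b$ with $b\le b_i$ to $z_{i-1}$. Give $z_i$ supply $f(I_i)-f(I_{i+1})$, where $f(I_0)=f(I_{p+1})=0$.

Consider a node set that no infinite arc leaves. Its new nodes form a suffix $z_i,\dots,z_p$, possibly empty, so its supply is $f(I_i)$. If $1\le i\le p$, the set contains all sources of $I_i$ and none of its sinks. The capacity leaving it is then at least $f(I_i)$. By Gale's theorem, the supplies can be shipped.

Apart from the arcs $(z_{i-1},z_i)$, the shipment decomposes into cycles of the original network and walks that go from some $z_j$ along a route to some $z_{j'}$. The net outflow of $\{z_i,\dots,z_p\}$ is $f(I_i)$, and the arc $(z_{i-1},z_i)$ enters this set. Hence the walks with $j\ge i>j'$ have weight at least $f(I_i)$. Their routes start no earlier than $a_j\ge a_i$ and end no later than $b_{j'+1}\le b_i$. ■

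### 3.2 A logarithmic bound

We treat each scale of flow value separately, and discard arcs that are too small to matter at that scale. Some care is needed because a grid may have many more than $k$ layers.

**Theorem 3.2** *Every network with $n$ nodes and $k$ phases has a timetable with factor $24\log(n^2k)+128$.*

**Proof:** Fix a grid $\Theta$, put $M=n^2k$, and let $r$ range over $\{2^i:i\in\mathbb Z\}$. Define $\psi_r(c)=\min\{1,r/c\}$ if $r\le4Mc$, and $\psi_r(c)=0$ otherwise. For every $c\ge0$, we have $\sum_r\psi_r(c)\le\log M+5$.

Define capacities $u^r$ on $G_\Theta$ as follows. A holdover arc of capacity $c$ gets $c\,\psi_r(c)$. A copy of an arc $e$ gets the integral, over its layer, of
$$u_e(t)\sum_\lambda\psi_r(\lambda u_e(t)).$$
Here $\lambda$ takes three values: the length of the phase containing $t$, and the distances from $t$ to the two ends of that phase. On every arc, $\sum_ru^r$ is at most $3\log M+15$ times the original capacity.

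Let $I$ be a window that is not contained in one phase, with $f(I)\ge r$. We claim that $I$ admits flow $r/4$ under $u^r$.

Cut $I$ at the ends of phases, and form the coarser time-expanded network with one layer for each piece. It has at most $M$ arcs and maximum flow $f(I)$. Deleting all arcs of capacity less than $r/(2M)$ reduces every cut by at most $r/2$. Take an acyclic flow of value $r/2$ in what remains, and halve it. An arc of capacity $c$ now carries at most $\min\{c/2,r/4\}$, and carries nothing unless $r\le2Mc$.

Send this flow at constant rates within each piece, except that we use only the first half of the first piece and only the second half of the last piece. Suppose arc $e$ is used at time $t$, in a piece of length $\lambda'$. Its rate is at most $\min\{u_e(t),r/(2\lambda')\}$, and $r\le2M\lambda'u_e(t)$. By the choice of halves, one of the three values $\lambda$ satisfies $\lambda\le\lambda'\le2\lambda$. The rate is therefore at most $u_e(t)\psi_r(\lambda u_e(t))$.

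The amount stored at a node changes monotonically within each piece. So a holdover arc of $G_\Theta$ with capacity $c$ carries no more than some coarse holdover arc of capacity at most $c$. This amount is at most $c\,\psi_r(c)$, which proves the claim.

Now consider the windows that are not contained in one phase and have $r\le f(I)<2r$. The inclusion-minimal ones, in order, form a monotone sequence. Lemma 3.1, applied with capacities $u^r$, gives a routing with at least $r/4$ inside each minimal window. It therefore has at least $f(I)/8$ inside every window $I$ of this class.

Windows contained in one phase are served exactly by taking a maximum flow in each layer separately. Indeed, using the same static minimum cut in all layers of the phase cuts no holdover arc.

Add all these routings and divide by $3\log M+16$. The result obeys the original capacities and has factor $8(3\log M+16)$. Lemma 1.1 completes the proof. ■

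### 3.3 A bound independent of the number of phases

Fix a time-expanded network with $K$ layers and at most $q$ storage nodes, where $q\ge1$. By adding arcs of capacity zero, we may assume that every layer has an arc $(s_a,d_a)$.

Define numbers $\mu(J)$ recursively by
$$f(I)=\sum_{J\subseteq I}\mu(J)\qquad\text{for all windows }I.$$
This is the inversion used to define persistence diagrams [6].

**Lemma 3.3** *Let $\mathcal W$ be a family of windows closed under taking subwindows. There is a routing in which the routes with span in $\mathcal W$ have total weight $\mu(\mathcal W):=\sum_{J\in\mathcal W}\mu(J)$. Moreover, $\mu(I)\ge0$ for every $I$.*

**Proof:** List the maximal members of $\mathcal W$ from left to right as $J_1,\dots,J_p$. The sequence $J_1,\ J_1\cap J_2,\ J_2,\ J_2\cap J_3,\dots,J_p$, with empty terms omitted, is monotone. Let $y$ be the routing that Lemma 3.1 gives for it.

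The $J_i$ that contain a given window are consecutive. So the sum of the indicators of $J\subseteq J_i$, minus the sum of the indicators of $J\subseteq J_i\cap J_{i+1}$, is 1 for $J\in\mathcal W$ and 0 otherwise. Thus both $\mu(\mathcal W)$ and the weight in $y$ of the routes with span in $\mathcal W$ equal
$$\sum_if(J_i)-\sum_if(J_i\cap J_{i+1}),$$
where $f(\emptyset)=0$.

Now take $\mathcal W$ to be the proper subwindows of $I$. All the routes counted are inside $I$, so $\mu(I)=f(I)-\mu(\mathcal W)\ge0$. ■

Suppose the arcs have positive lengths $\ell$. Let $D(I)$ be the length of a shortest route inside $I$. It is positive and finite, and it does not increase when $I$ grows. Let $\delta$ range over $\{2^i:i\in\mathbb Z\}$. A route with span $J$ has *class* $\delta$ if $\delta\le D(J)<2\delta$.

The next lemma gives each class its own length function, while charging each arc only a bounded multiple of its length. Put
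$$A=(q+2)\big((2q+1)\log(20q)+40q\big).$$

**Lemma 3.4** *There are nonnegative length functions $\ell^\delta$ such that $\sum_\delta\ell^\delta_e\le A\ell_e$ for every arc $e$, and $\ell^\delta(P)\ge\delta/2$ for every route $P$ of class $\delta$.*

**Proof:** We build a shallow hierarchy of windows, and measure distances from their boundaries.

**Step 1: Blocks and wires.** A *crossing* of a window $[a,b]$ with $a<b$ is a path from layer $a$ to layer $b$. We construct a tree of windows, called *blocks*. Each block with more than one layer carries a set of node-disjoint paths, its *wires*, each of which passes through all its layers. The root is $[1,K]$ and has no wires. Blocks with one layer are leaves.

Let $B$ be a block with more than one layer. Call a window $I\subseteq B$ *cheap* if it is a single layer, or if it has a crossing of length at most $D(I)/(20q)$ that meets no wire of $B$. Partition $B$ into children from left to right, each time taking the longest cheap window that starts at the first uncovered layer. A child with more than one layer inherits the wires of $B$, and adds a crossing that witnesses its cheapness. A child may be the same window as its parent.

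Disjoint wires use different holdover arcs between any two consecutive layers, so a block has at most $q$ wires. Hence each layer belongs to at most $q+2$ blocks. The construction also gives the following facts.

(a) Every wire of $B$ has length at most $D(B)/(20q)$.

(b) If $[a,b]$ is a child of $B$ other than the last, then every crossing of $[a,b+1]$ that meets no wire of $B$ has length greater than $D([a,b+1])/(20q)$.

**Step 2: The lengths.** Let $\mathrm{dist}$ denote distance under $\ell$. For a given $\delta$, put $\eta=\delta/(10q)$ and $\langle x\rangle=\min\{\delta,\max\{\eta,x\}\}$ for $0\le x\le\infty$. Write $x^+=\max\{x,0\}$.

For an arc $e=(v,v')$, let $\ell_e^\delta$ be the sum of the following terms over all blocks $[a,b]$ that contain the layer of $v$.

1. For $o=s_a$, and for each storage node $o$ in layer $a$, the term $\big(\langle\mathrm{dist}(o,v')\rangle-\langle\mathrm{dist}(o,v)\rangle\big)^+$.
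2. If $b<K$, for each storage node $o$ in layer $b+1$, the term $\big(\langle\mathrm{dist}(v,o)\rangle-\langle\mathrm{dist}(v',o)\rangle\big)^+$.
3. If $b<K$ and $\delta\le D([a,b+1])$, the term $20q\,\delta\,\ell_e/D([a,b+1])$.

By the triangle inequality, a term of type 1 or 2 is the measure of the intersection of $[\delta/(10q),\delta]$ with a fixed interval of length at most $\ell_e$. A positive number lies in at most $\log(20q)$ of the intervals $[\delta/(10q),\delta]$. Each such term therefore sums over $\delta$ to at most $\ell_e\log(20q)$. A term of type 3 sums to at most $40q\ell_e$. This proves $\sum_\delta\ell_e^\delta\le A\ell_e$.

**Step 3: Every route is long.** Suppose that a route $P$ with span $J$ and class $\delta$ has $\ell^\delta(P)<\delta/2$. We show that its ends are at distance less than $\delta$, contradicting $D(J)\ge\delta$.

Let $B$ be the deepest block containing $J$. If $B$ is a single layer $a$, sum the terms of type 1 for $o=s_a$ along $P$. This gives $\langle\mathrm{dist}(s_a,d_a)\rangle\le\eta+\ell^\delta(P)<\delta$, which is the desired contradiction.

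Otherwise $P$ meets consecutive children $C_1,\dots,C_p$ of $B$, with $p\ge2$. Let $P_i$ be the subpath formed by the arcs with tail in $C_i$, and let it run from $o_i$ to $o_{i+1}$. For $2\le i\le p$, the node $o_i$ is a storage node in the first layer of $C_i$. For any node $v$ of $P_i$, summing the terms of types 1 and 2 for the block $C_i$ gives
$$\mathrm{dist}(o_i,v)\le\ell^\delta(P_i)+\eta\ \ \text{ if }i>1,\qquad
\mathrm{dist}(v,o_{i+1})\le\ell^\delta(P_i)+\eta\ \ \text{ if }i<p.\tag{4}$$
The brackets $\langle\cdot\rangle$ can be dropped here because the right-hand sides are less than $\delta$.

Every $P_i$ with $1<i<p$ meets a wire of $B$. To see this, write $C_i=[a,b]$. Then $P_i$ is a crossing of $[a,b+1]\subseteq J$, and $D([a,b+1])\ge D(J)\ge\delta$. If $P_i$ met no wire, then (b) and the terms of type 3 would give $\ell^\delta(P_i)>\delta$.

Suppose that $P_i$ and $P_j$, with $1<i\le j<p$, meet the same wire. We claim that
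$$\mathrm{dist}(o_i,o_{j+1})\le\ell^\delta(P_i)+\dots+\ell^\delta(P_j)+3\eta.\tag{5}$$
For $j\le i+1$ this follows directly from (4). For $j\ge i+2$, take nodes $v$ of $P_i$ and $v'$ of $P_j$ on the wire. Since $v$ is in an earlier layer, it precedes $v'$ on the wire. By (a),
$$\mathrm{dist}(v,v')\le D(B)/(20q)\le D(J)/(20q)<\eta.$$
Applying (4) to $\mathrm{dist}(o_i,v)$ and $\mathrm{dist}(v',o_{j+1})$ gives (5).

Now go from $o_1$ to $o_2$ using (4). While at $o_i$ with $i<p$, choose a wire that meets $P_i$, let $j<p$ be the largest index for which $P_j$ meets that wire, and go to $o_{j+1}$ using (5). No wire is chosen twice, so we reach $o_p$ after at most $q$ such moves. Finally go to $o_{p+1}$ using (4). Altogether,
$$\mathrm{dist}(o_1,o_{p+1})\le\ell^\delta(P)+(3q+2)\eta<\delta/2+\delta/2.\qquad■$$

**Theorem 3.5** *Every network with at most $q$ storage nodes, $q\ge1$, has a timetable with factor $4A=O(q^2\log(2q))$, whatever the number of phases and of other nodes.*

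**Proof:** By Lemma 1.1, it suffices to treat one time-expanded network, whose capacities we denote by $u$. Call a nonnegative weighting $y$ of the routes *sufficient* if $y(I)\ge f(I)$ for all $I$. We need a sufficient weighting that loads each arc $e$ by at most $4Au_e$. Dividing it by $4A$ then gives the required routing.

Suppose there is none. By linear programming duality, there are lengths $\ell\ge0$ for which the minimum of $\sum_Py_P\ell(P)$ over sufficient weightings exceeds $4A\,(u\cdot\ell)$. The inequality is strict, so after a small increase we may assume that all lengths are positive.

For each window $J$, put weight $\mu(J)$ on a shortest route inside $J$. This weighting is nonnegative by Lemma 3.3, and sufficient by the definition of $\mu$. Its cost is $\sum_J\mu(J)D(J)$.

The family $\mathcal W_\delta=\{J:D(J)\ge\delta\}$ is closed under taking subwindows. By Lemma 3.3, $\mu(\mathcal W_\delta)$ is the weight, in some routing, of the routes of class at least $\delta$. By Lemma 3.4, the routes of class $\delta'$ in any routing have weight at most $2(u\cdot\ell^{\delta'})/\delta'$. Since the powers of two that are at most $D(J)$ sum to at least $D(J)$,
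$$\sum_J\mu(J)D(J)\le\sum_\delta\delta\,\mu(\mathcal W_\delta)
\le\sum_{\delta'}\frac{2(u\cdot\ell^{\delta'})}{\delta'}\sum_{\delta\le\delta'}\delta
=4\sum_{\delta'}u\cdot\ell^{\delta'}\le4A\,(u\cdot\ell).$$
This contradicts the choice of $\ell$. ■

Theorems 2.4, 3.2, and 3.5 together give the bound stated in the introduction.

**Corollary 3.6** *For networks with zero transit times and piecewise-constant arc and storage capacities, and for all $n\ge2$ and $k\ge3$,*
$$\rho(n,k)=\Theta\big(\min\{\log(nk),\ n^2\log n\}\big).\qquad■$$
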